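# Recovering the 1/n Law for Ensembles of Classifiers: a Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $n$ independent regressors divides their variance by $n$, whatever their distribution. For classifiers under the cross-entropy, Gupta et al. (2022) showed that averaging probabilities or logits never increases the variance. We ask whether *any* ensembling rule divides it by $n$. Suppose that predicted probabilities are at least $\delta$, and let $L=\log(1/\delta)$. To guarantee a large constant-factor reduction, probability averaging needs $\Omega(1/\delta)$ members, and every rule that conserves the bias needs $\Omega(L)$. We show that, for members with variance at most one nat, the best factor that a rule can guarantee is of order $\min\{1,L^{1/n}/n\}$, uniformly in the number of classes. Guaranteed variance reduction therefore sets in abruptly at $\log L/\log\log L$ members. From order $\log\log(1/\delta)$ members on, an explicit rule satisfies the $1/n$ law up to a universal constant, with no assumption on the variance. Our rules never incur a larger loss than their average member.

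## 1 Introduction

Under the mean squared error, an average of $n$ i.i.d. predictors keeps the bias of one predictor and has $1/n$ of its variance. The second fact allows the size of an ensemble to be chosen without knowing anything about its members.

Gupta et al. (2022) examined what remains of this picture for classifiers. *Primal* ensembling, which averages probabilities, reduces the variance but can move the bias in either direction. *Dual* ensembling, which averages log-probabilities, reduces the variance and conserves the bias. Neither statement says how large the reduction is.

We will see that both reductions can be very slow. A primal ensemble overreacts to one member that raises a small probability, and a dual ensemble overreacts to one member that lowers a large probability. This leads us to optimize over all ensembling rules. The optimal rules give up conservation of the bias, and in exchange need exponentially fewer members than dual ensembles.

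**Contributions.** With $\delta$ the smallest probability that a member can output and $L=\log(1/\delta)$, we prove the following.

- Primal ensembles, and all rules that conserve the bias, can be slow to reduce the variance (Section 4).
- No rule that respects unanimous predictions guarantees a variance ratio of smaller order than $\min\{1,L^{1/n}/n\}$ (Section 5).
- A new rule, *split ensembling*, attains this order for members of bounded variance (Section 6.1).
- A parameter-free variant attains order $1/n$ for all members once $n\ge C\log L$. This ensemble size is optimal up to a constant (Section 6.2).

## 2 Related work

**Bias-variance decompositions.** The decomposition of the KL divergence is due to Heskes (1998), and its extension to Bregman divergences to Pfau (2013). Gupta et al. (2022) applied it to primal and dual ensembles. Gruber and Buettner (2023) extended it to proper scores, and Wood et al. (2023) related dual ensembles to diversity. Mattei and Garreau (2025) showed that the expected convex loss of an average is monotone in the ensemble size. These results give the direction of the improvement, but no uniform rate.

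**Rates for ensembles.** Lobacheva et al. (2020) expanded the cross-entropy of a primal ensemble to order $1/n$, and Yang et al. (2026) gave a similar expansion for averaged logits. Both fix the distribution of the members. Their coefficients, a relative variance and a logit covariance, are not controlled by the variance in the decomposition. We are not aware of an earlier minimax analysis over ensembling rules.

**Other aggregation rules.** Power means interpolate between primal and dual ensembles (Amari, 2007). Razafindralambo et al. (2026) showed that the power means that never lose to the average member are exactly those of order in $[0,1]$. We borrow their word *safe* for this property. Our construction uses three classical devices: the square-root (Hellinger) scale, grouping as in the median of means (Nemirovski and Yudin, 1983), and defensive mixing (Hesterberg, 1995). Our lower bounds use the Cramér–Rao argument and the completeness argument of Lehmann and Scheffé (1950).

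## 3 Bias-variance decomposition

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Longer proofs are deferred to Appendix A.

### 3.1 Preliminaries

Fix a test input and $K\ge2$ classes. Let $\Delta$ be the set of positive probability vectors, and $\Delta_\delta$ the subset whose entries are all at least $\delta$. We assume $0<\delta\le 1/(16K)$, so that $L=\log(1/\delta)\ge\log32$.

A member's prediction is a random vector $X\in\Delta_\delta$. Its central prediction and variance are
$$\mathcal EX=\operatorname{softmax}(\mathbb E\log X),\qquad \mathbb VX=\mathbb E\,\mathrm{KL}[\mathcal EX\|X]=\min_z\mathbb E\,\mathrm{KL}[z\|X].$$
For a label $y$, the expected loss $\mathbb E\,\mathrm{KL}[y\|X]$ is the sum of the bias $\mathrm{KL}[y\|\mathcal EX]$ and $\mathbb VX$. We write $\operatorname{Var}$ for the ordinary variance.

We will work one class at a time. For a positive random variable $U$, and numbers $z\ge0$ and $u>0$, set
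$$G(U)=e^{\mathbb E\log U},\qquad \gamma(U)=\mathbb EU-G(U),\qquad d(z\|u)=z\log(z/u)-z+u .$$

**Lemma 3.1.** *We have*
$$\mathbb VX=-\log\sum_kG(X_k),\qquad \sum_k\gamma(X_k)=1-e^{-\mathbb VX},\tag{1}$$
$$\gamma(U)=\min_{z\ge0}\mathbb E\,d(z\|U)\ge\operatorname{Var}\sqrt U,\tag{2}$$
$$d(z\|u)\le25(\sqrt z-\sqrt u)^2+z\log(z/u)\,\mathbf 1\{u<z/16\}.\tag{3}$$

*Proof.* For (1), substitute $(\mathcal EX)_k\propto G(X_k)$. The minimum in (2) is attained at $z=G(U)$, and $G(U)\le(\mathbb E\sqrt U)^2$ by Jensen's inequality. Inequality (3) is immediate if $u<z/16$. Otherwise use $d(z\|u)\le(z-u)^2/u=(1+\sqrt{z/u})^2(\sqrt z-\sqrt u)^2$. ∎

### 3.2 General statement

A constant output has no variance, so a rule must be tied to its members in some way. Our lower bounds assume only a weak tie, while our constructions satisfy a strong one.

**Definition 3.2.** An *ensembling rule* is a measurable map $A:\Delta_\delta^n\to\Delta$ with $A(x,\dots,x)=x$ for all $x$. It is *safe* if, for every class $k$,
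$$A(x^{(1)},\dots,x^{(n)})_k\ge\Big(\prod_ix^{(i)}_k\Big)^{1/n}.$$

Safety means that, whatever the label, the ensemble's cross-entropy is at most the average cross-entropy of its members. Primal and dual ensembles are both safe.

Let $\hat X=A(X^{(1)},\dots,X^{(n)})$, where the members are i.i.d. copies of $X$. Define
$$\rho(A)=\sup_{0<\mathbb VX\le1}\frac{\mathbb V\hat X}{\mathbb VX},\qquad \rho_n^*=\inf_A\rho(A),$$
where the supremum runs over distributions on $\Delta_\delta$.

**Theorem 3.3 (Minimax variance reduction).** *For all $n$, $K$ and $\delta$,*
$$c\,\min\Big\{1,\frac{L^{1/n}}n\Big\}\le\rho_n^*\le C\min\Big\{1,\frac{L^{1/n}}n\Big\}.$$
*The upper bound is attained by a safe rule that is symmetric in its members. Moreover, $\rho_n^*\to1$ whenever $L^{1/n}/n\to\infty$.*

**Corollary 3.4 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$. As $\delta\to0$, the least $n$ with $\rho_n^*\le\varepsilon$ is $(1+o(1))\log L/\log\log L$.*

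*Proof.* Fix $\beta\in(0,1)$. The quantity $L^{1/n}/n$ tends to infinity uniformly over $n\le(1-\beta)\log L/\log\log L$, and to zero for $n=\lceil(1+\beta)\log L/\log\log L\rceil$. ∎

With slightly more members, the restriction $\mathbb VX\le1$ disappears.

**Theorem 3.5 (The $1/n$ law).** *There are safe symmetric rules, not depending on $\delta$, such that for all $n\ge C\log L$ and every distribution on $\Delta_\delta$,*
$$\mathbb V\hat X\le\frac Cn\min\{1,\mathbb VX\}.$$

This bound holds at every input, so it can be averaged over any test distribution. The required size is optimal: by Theorem 3.3, a guarantee $\rho(A)\le C_1/n$ with $n>C_1/c$ forces $L^{1/n}\le C_1/c$, that is, $n=\Omega(\log L)$.

## 4 Primal and dual ensembles

Our examples use the predictions
$$x(t)=\Big(t,\tfrac{1-t}{K-1},\dots,\tfrac{1-t}{K-1}\Big)\in\Delta_\delta,\qquad\delta\le t\le\tfrac12 .$$

**Proposition 4.1.** *Primal ensembling has $\rho\ge1/(64(1+n\delta))$. Every rule that conserves the bias, meaning $\mathcal E\hat X=\mathcal EX$ for all distributions, has $\rho\ge c\min\{1,L/n\}$.*

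*Proof.* Let $X=x'$ with probability $p$, and $X=x$ otherwise. Expanding (1) as $p\to0$ shows that a symmetric rule satisfies
$$\rho(A)\ge\frac{n\,\mathrm{KL}[x\|A(x',x,\dots,x)]}{\mathrm{KL}[x\|x']}.\tag{4}$$

For primal ensembling, take $x=x(\delta)$ and $x'=x(1/2)$. The denominator is at most $\log2$. The output is $x(\delta+s)$ with $1/(4n)\le s\le1/n$, so the divergence in the numerator is at least $(\sqrt{\delta+s}-\sqrt\delta)^2\ge s^2/(4(\delta+s))$. This gives the first claim.

For dual ensembling, take $x=x(1/2)$ and $x'=x(\delta)$. With $\lambda=\log\frac{1-\delta}\delta\ge L/2$, the right side of (4) is
$$\frac{n\log\cosh(\lambda/(2n))}{\log\cosh(\lambda/2)}\ge c\min\{1,L/n\}.$$

Finally, let $A$ conserve the bias, and keep these last two points. Write $\theta(x)=(\log(x_k/x_K))_k$, and let $J$ count the members equal to $x'$. The function $\mathbb E[\theta(\hat X)\mid J]$ does not depend on $p$, and its mean is $(1-p)\theta(x)+p\theta(x')$ for all $p$. By linear independence of the Bernstein polynomials, it equals $(1-J/n)\theta(x)+(J/n)\theta(x')$, the logit vector of the dual ensemble. Since $\mathrm{KL}[z\|\cdot]$ is convex in the logits, Jensen's inequality shows that $A$ has at least the variance of the dual ensemble. ∎

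## 5 Limits of arbitrary ensembles

The obstruction shared by all rules comes from the central prediction. Suppose that each member rejects a class, giving it probability $\delta$, with probability $p$. The members reject it unanimously with probability $p^n$. As soon as $Lp^n\gg1$, this rare event removes the class from $\mathcal E\hat X$.

A rule with low variance must therefore suppress a class once a fraction of about $L^{-1/n}$ of its members reject it. Reacting to so small a fraction creates variance of its own.

*Proof of the lower bounds in Theorem 3.3.* Let $X=x(\delta)$ with probability $p$, and $X=x(1/2)$ otherwise. Then $\mathbb VX\le\mathrm{KL}[x(\delta)\|x(1/2)]\le\log2$.

Fix a rule, and write $a=\hat X_1$ and $\rho=\rho(A)$. By (1), (2) and unanimity, for all $p\in(0,1)$,
$$\operatorname{Var}\sqrt a\le\gamma(a)\le\rho,\qquad G(a)\le e^{-Lp^n}.$$

We may assume $\rho\le1/5$. Put $\phi(p)=\mathbb E\sqrt a$ and $p_0=(3/L)^{1/n}<1$. Then $\phi(0)=1/\sqrt2$, whereas $\phi(p_0)^2\le\rho+e^{-3}\le1/4$. With $J$ the number of members equal to $x(\delta)$, the Cauchy–Schwarz inequality gives
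$$|\phi'(p)|=\frac{|\operatorname{Cov}(\sqrt a,J)|}{p(1-p)}\le\sqrt{\frac{n\rho}{p(1-p)}}.$$
Integrating over $[0,p_0]$ yields $1/5\le2\sqrt{n\rho}\arcsin\sqrt{p_0}\le\pi\sqrt{n\rho p_0}$. Hence $\rho\ge L^{1/n}/(750n)$.

For the last assertion, let $t=(n/L^{1/n})^{1/2}\to0$ and $p=t/n$. Then $Lp^n=t^{-n}\ge1/t$, and unanimity gives $\mathbb Ea\ge(1-p)^n/2\ge(1-t)/2$. Therefore
$$e^{-\mathbb V\hat X}=\sum_kG(\hat X_k)\le G(a)+1-\mathbb Ea\le e^{-1/t}+\frac{1+t}2 .$$
Thus $\mathbb V\hat X\ge\log2-o(1)$ uniformly over rules, while $\mathbb VX\le\log2$. Returning the first member shows that $\rho_n^*\le1$. ∎

## 6 Split ensembling

### 6.1 Members of bounded variance

Let $n=mN$ with $N$ even.

**Definition 6.1 (Split ensemble).** For each class, let $U_1,\dots,U_n$ be the probabilities that the members assign to it, and let $\bar U$ be their average.

1. Divide the members into $N$ consecutive groups of size $m$. Let $H_j$ be the geometric mean of group $j$, and set $Y_j=H_j^{1/4}$.
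2. Let $\ell$ be the average of the $N/2$ smallest $Y_j$, and $h$ the average of the $N/2$ largest.
3. Give the class the score
$$T=\Big(1-\frac1N\Big)(\ell h)^2+\frac{\bar U}N.$$

The split ensemble predicts $\hat X_k=T_k/Z$, where $T_k$ is the score of class $k$ and $Z=\sum_kT_k$.

The product $\ell h$ lives on the square-root scale, where neither high nor low outliers have excessive influence. The factor $\ell$ suppresses a class that half of the groups reject, and grouping lowers this threshold to about a $1/m$ fraction of the members. The small primal term keeps a suppressed class away from $\delta$ unless every member rejects it.

Writing $\bar Y=(\ell+h)/2$, the inequalities between means give
$$\Big(\prod_iU_i\Big)^{1/n}\le(\ell h)^2\le\bar Y^4\le\bar U,\qquad(\ell h)^2\le T\le\bar U.\tag{5}$$
In particular $Z\le1$, and the rule is safe. Our main estimate, proved in Appendix A.1, concerns a single class.

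**Lemma 6.2.** *Let the $U_i$ be i.i.d. copies of $U\in[\delta,1]$, and let $\eta=1-8^{-1/m}$. Then*
$$\gamma(T)\le C\Big(\frac1N+L\eta^{n-1}\Big)\gamma(U).$$

**Proposition 6.3.** *The split ensemble satisfies $\mathbb V\hat X\le C(1/N+L\eta^{n-1})(e^{\mathbb VX}-1)$.*

*Proof.* By (1) and $G(Z)\le\mathbb EZ$,
$$\mathbb V\hat X=\log\frac{G(Z)}{\sum_kG(T_k)}\le\frac{\sum_k\gamma(T_k)}{\sum_kG(T_k)}.\tag{6}$$
By (5), the denominator is at least $\sum_kG(X_k)=e^{-\mathbb VX}$. Bound the numerator by Lemma 6.2 and (1). ∎

**Remark 6.4 (Symmetrization).** Given a safe rule for $n'\le n$ members, apply it to the first $n'$ members of each ordering of the $n$ members, and average the outputs. The resulting rule is symmetric, and it is safe by the AM–GM inequality. Its variance is no larger, because the outputs share one distribution and $\mathrm{KL}[z\|\cdot]$ is convex. A single ordering suffices for the variance bounds.

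*Proof of the upper bound in Theorem 3.3.* Let $\kappa=L^{1/n}\ge1$. Primal ensembling has $\rho\le1$, by Remark 6.4 with $n'=1$. We may therefore assume that $n$ is large and $\kappa\le n/22$. Set
$$m_0=\lceil10\kappa\rceil,\qquad N=2\Big\lfloor\frac n{2m_0}\Big\rfloor,\qquad m=\Big\lfloor\frac nN\Big\rfloor\ge m_0,\qquad n'=mN .$$
Then $N\ge n/(22\kappa)$ and $n-n'<\min\{N,2m_0\}\le\sqrt{2n}$. Since $\kappa\le n$, it follows that $L^{1/(n'-1)}\le\kappa\,n^{C/\sqrt n}\le2\kappa$.

Also $\eta\le(\log8)/m\le1/(4\kappa)$, so $L\eta^{n'-1}\le2^{-(n'-1)}\le1/N$. Apply Proposition 6.3 to $n'$ members, use $e^v-1\le2v$ on $[0,1]$, and symmetrize. ∎

### 6.2 Members of arbitrary variance

When members disagree strongly, $Z$ can be tiny, and dividing by it amplifies the fluctuations of the scores. We prevent this by spreading part of the missing mass uniformly. Take $m=1$ and predict
$$\tilde X_k=\frac{T_k+S/K}{Z+S},\qquad S=\Big(\frac12-Z\Big)_+^2+\frac{1-Z}{2n}.\tag{7}$$
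Since $S\le1-Z$, this rule is still safe. Appendix A.2 shows that it satisfies the bound of Theorem 3.5.

For smaller ensembles, Proposition 6.3 allows the bound $\mathbb VX\le1$ in Theorem 3.3 to be replaced by any constant, at the price of changing $C$. The bound cannot be dropped altogether.

**Proposition 6.5.** *There is a sequence of parameters with $L^{1/n}/n\to0$ along which every rule has $\mathbb V\hat X\ge(1-o(1))\mathbb VX>0$ for some distribution on $\Delta_\delta$.*

*Proof.* Let $n\to\infty$, $M=\lceil n/\sqrt{\log n}\rceil$, $K=M+1$ and $L=(2M)^n$. Let $x^{[j]}$ give probability $\delta$ to class $j$ and $(1-\delta)/M$ to each other class. Let $P$ be uniform on all the $x^{[j]}$, and $P_k$ uniform on those with $j\ne k$.

Given a rule, choose $k$ with $\mathbb E_P\hat X_k\le1/K$. Since $P_k\le(1+1/M)P$, under $P_k$ we have $G(\hat X_k)\le\mathbb E\hat X_k\le e^{n/M}/K$. For $j\ne k$, unanimity gives $G(\hat X_j)\le\exp(-LM^{-n})=e^{-2^n}$. By (1), $\mathbb V\hat X\ge(1-o(1))\log M$, whereas $\mathbb VX\le\log(M/(1-\delta))$. ∎

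## 7 Conclusion and Future Work

Under the squared error, one rule both conserves the bias and divides the variance by $n$. Under the cross-entropy, each property can be recovered, the second up to a universal constant, but Proposition 4.1 shows that no rule recovers both. Dual ensembling gives the first. Split ensembling gives the second from order $\log\log(1/\delta)$ members on, and no rule gives it at a smaller order of ensemble size.

Our results are worst-case statements about the variance, and we have not optimized the constants. Safety ensures that the bias rises by no more than the variance falls, but we do not claim that split ensembles have a lower loss than primal ensembles on any given task. That comparison calls for experiments. The exact minimax rate for unbounded variance and $n\ll\log L$ also remains open.

## A Proofs

We use three standard inequalities.

- **Martingale moments** (Burkholder, 1973, combined with Minkowski's inequality). For martingale differences $D_j$ and $q\in\{2,4\}$, we have $\|\sum_jD_j\|_q\le C(\sum_j\|D_j\|_q^2)^{1/2}$.
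- **Bounded differences** (McDiarmid, 1989). If changing any one of $n$ independent arguments changes $f$ by at most $b$, then $\mathbb P(f-\mathbb Ef\ge t)\le e^{-2t^2/(nb^2)}$ for $t>0$.
- **Lower tails** (Maurer, 2003). The average $\bar W$ of $n$ i.i.d. copies of $W\ge0$ satisfies $\mathbb P(\bar W\le\mathbb EW-t)\le e^{-nt^2/(2\mathbb EW^2)}$ for $t>0$.

### A.1 Proof of Lemma 6.2

By homogeneity, rescale so that $\mathbb EU=1$. The bound $U\ge\delta$ is preserved. Put $g=\gamma(U)\le1$, and let $H$ and $Y$ be distributed as $H_j$ and $Y_j$.

Both $H$ and $T$ have mean at most $1$ and geometric mean at least $G(U)=1-g$. Hence $\gamma(H)\le g$ and $\gamma(T)\le g$. In particular, we may assume that $N$ exceeds a large universal constant. Let $\mu=\mathbb EY^2=\mathbb E\sqrt H$ and $\nu=\mathbb E\sqrt U$, so that
$$\sqrt{1-g}\le\mu\le\nu\le1 .$$

**Step 1: concentration of $\sqrt T$.** By (2), $\operatorname{Var}(Y^2)\le g$. With $Y'$ an independent copy of $Y$, it follows that
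$$\mu\operatorname{Var}Y\le\mu\,\mathbb E(Y-\sqrt\mu)^2\le\mathbb E(Y^2-\mu)^2\le g,\qquad\mathbb E(Y-Y')^4\le\mathbb E(Y^2-Y'^2)^2\le2g .$$

Let $f$ be $\ell$ or $h$. Changing one $Y_j$ by $t$ changes $f$ by at most $2|t|/N$. The Doob martingale differences of $f$ therefore have $L^q$ norm at most $2\|Y-Y'\|_q/N$, and
$$\|f-\mathbb Ef\|_q\le C\|Y-Y'\|_q/\sqrt N,\qquad q\in\{2,4\}.$$
A median of $f$ lies within $2^{1/q}\|f-\mathbb Ef\|_q$ of $\mathbb Ef$, so the same bound holds around a median.

Let $\ell_0\le h_0$ be the smallest medians of $\ell$ and $h$, and set $\xi=|\ell-\ell_0|+|h-h_0|$. We have shown that
$$\mu\,\mathbb E\xi^2\le Cg/N,\qquad\mathbb E\xi^4\le Cg/N^2.\tag{8}$$

Since $h\le2\bar Y$, Markov's inequality gives $h_0\le4\sqrt\mu$. With probability at least $1/2$ we have $\ell\ge\ell_0$, and then at least half of the $Y_j$ are at least $\ell_0$. Taking expectations,
$$\mathbb P(Y\ge\ell_0)\ge1/4.\tag{9}$$
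As $\mathbb EY^4\le1$, this implies $\ell_0^4\le4$. The number $z=(\ell_0h_0)^2$ thus satisfies $z\le32$ and $z\le256\nu^2$.

Now $|\ell h-\sqrt z|\le h_0\xi+\xi^2$. Moreover, by (5),
$$(\sqrt T-\ell h)^2\le T-(\ell h)^2=\frac{\bar U-(\ell h)^2}N,$$
and the right side has mean at most $g/N$. Together with (8), these bounds give
$$\mathbb E(\sqrt T-\sqrt z)^2\le Cg/N.\tag{10}$$

If $z\le1/N$, then $1-g\le\mathbb ET\le C/N$. For large $N$ this forces $g\ge1/2$, so $\gamma(T)\le\mathbb ET\le Cg/N$, as required.

Assume from now on that $z>1/N$. By (2), (3) and (10), it remains to bound the mean of
$$R=z\log(z/T)\,\mathbf 1\{T<z/16\}.$$
We do so separately off and on the event $B_1=\{h<\ell_0/4\}$.

**Step 2: outside $B_1$.** By (5), $T\ge\bar U/N\ge h^4/(16N)$. Hence
$$R\le z^2/T\le16N\ell_0^4h_0^4/h^4 .$$
Suppose that $R>0$. Since $T\ge(\ell h)^2$, we must have $\ell<\ell_0/2$ or $h<h_0/2$.

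- If $h\ge h_0/2$, then $\xi\ge\ell_0/2$, and $R\le CN\ell_0^4\le CN\xi^4$.
- If $\ell_0/4\le h<h_0/2$, then $\xi\ge h_0/2$, and $R\le CNh_0^4\le CN\xi^4$.

By (8), $\mathbb E[R;B_1^c]\le Cg/N$.

**Step 3: members rarely reject the class.** Since $z>1/N$ and $h_0\le4$, we have $\ell_0^4\ge\vartheta:=(16N)^{-2}$. Thus $\mathbb P(H\ge\vartheta)\ge1/4$ by (9).

Set $\tau=\vartheta^m/(8m)$, so that $\tau<1/4$ and $\log(1/\tau)\le Cn$. Markov's inequality and independence give
$$\mathbb P\Big(H_1\ge\vartheta,\ \min_{i\le m}U_i<\tau\Big)\le\vartheta^{-m}\sum_{i\le m}\mathbb E[U_1\cdots U_m;\,U_i<\tau]\le\frac{m\tau}{\vartheta^m}=\frac18 .$$
Therefore $\mathbb P(U\ge\tau)^m\ge1/8$, that is,
$$\mathbb P(U<\tau)\le\eta.\tag{11}$$

**Step 4: on $B_1$.** Define $B_2=\{\bar U<z/1024\}$ and $B_3=\{\max_{i\le n}U_i<\tau\}$. We have three lower bounds on the score:

- outside $B_2$, $T\ge z/(1024N)$;
- outside $B_3$, $T\ge\tau/(nN)$;
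- in all cases, $T\ge\delta$.

As $z\le32$, these give
$$\mathbb E[R;B_1]\le C\big[\mathbb P(B_1)\log N+n\,\mathbb P(B_1\cap B_2)+L\,\mathbb P(B_3)\big].\tag{12}$$

*Suppose first that $g\ge1/256$.* On $B_1$, fewer than $N/8$ of the $Y_j$ are at least $\ell_0$. By (9) and bounded differences, $\mathbb P(B_1)\le e^{-N/32}$.

On $B_2$, the average of the $\sqrt{U_i}$ is at most $\sqrt{\bar U}<\nu/2$. Since $\nu^2\ge z/256>1/(256N)$, the lower-tail inequality gives $\mathbb P(B_2)\le e^{-n\nu^2/8}\le e^{-m/2048}$.

One of $m$ and $N$ is at least $\sqrt n$, so $\mathbb P(B_1\cap B_2)\le e^{-c\sqrt n}$. Finally, $\mathbb P(B_3)\le\eta^n$ by (11). Thus (12) is at most $C(1/N+L\eta^n)$, which suffices because $g\ge1/256$.

*Suppose now that $g<1/256$.* Both $\sqrt U$ and $\sqrt H$ have mean at least $3/4$ and variance at most $g$. By Chebyshev's inequality, $\mathbb P(U<1/4)$ and $\mathbb P(H<1/4)$ are at most $16g$.

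On $B_1$, at least half of the $H_j$ are below $(\ell_0/4)^4<1/4$. On $B_2$ we have $\bar U<1/32$, so at least half of the $U_i$ are below $1/4$. Union bounds over subsets, together with (11), give
$$\mathbb P(B_1)\le(64g)^{N/2}\le256\,g\,2^{-N},\qquad\mathbb P(B_2)\le256\,g\,2^{-n},\qquad\mathbb P(B_3)\le16\,g\,\eta^{n-1}.$$
Thus (12) is at most $Cg(1/N+L\eta^{n-1})$. ∎

### A.2 Proof of Theorem 3.5

By Remark 6.4, it suffices to treat the rule (7) with $n=N$ even. Let $v=1-e^{-\mathbb VX}\le\min\{1,\mathbb VX\}$, $z_k=G(T_k)$ and $\zeta=\sum_kz_k$.

Here $\eta=7/8$, so $L\eta^{n-1}\le1/n$ when $n\ge C\log L$. Lemma 6.2 and (1) give
$$\sum_k\mathbb E\,d(z_k\|T_k)=\mathbb EZ-\zeta\le Cv/n.\tag{13}$$
The identity in (6) shows that $G(Z)\ge\zeta$, so $\gamma(Z)\le Cv/n$. Using $Z\le1$, (2) and (5), we obtain
$$\operatorname{Var}Z\le4\operatorname{Var}\sqrt Z\le Cv/n,\qquad\mathbb E(1-Z)\le v.\tag{14}$$

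We compare $\tilde X$ with a deterministic prediction $w$. Set
$$s=(1/2-\mathbb EZ)_+^2,\qquad\omega=\zeta+s,\qquad w_k=(z_k+s/K)/\omega .$$
Since $t+(1/2-t)_+^2\ge1/4$ for all $t\ge0$, (13) gives $\omega\ge1/4-C/n\ge1/8$.

The function $d$ is jointly convex and homogeneous, hence subadditive. With the convention $d(0\|0)=0$,
$$\omega\,\mathrm{KL}[w\|\tilde X]+d(\omega\|Z+S)=\sum_kd\Big(z_k+\frac sK\,\Big\|\,T_k+\frac SK\Big)\le\sum_kd(z_k\|T_k)+d(s\|S).\tag{15}$$
Recall that $d\ge0$ and $\mathbb V\tilde X\le\mathbb E\,\mathrm{KL}[w\|\tilde X]$.

**Case $\mathbb EZ\ge1/2$.** Here $s=0$, so $\mathbb E\,d(s\|S)=\mathbb ES\le\operatorname{Var}Z+v/(2n)$. The claim follows from (13)–(15).

**Case $\mathbb EZ<1/2$.** Now $v>1/2$ by (14), so it is enough to show $\mathbb V\tilde X\le C/n$.

We first show that $Z$ has bounded differences. For one class, $(\ell h)^2$ is a continuous, piecewise smooth function of $Y_i$, with derivative between $0$ and $4\ell h^2/n\le8\bar Y^3/n$.

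Taken across classes, the fourth roots of a member's probabilities form a unit vector for $\|\cdot\|_4$. Move one such vector to another along a line segment. The displacement has norm at most $2$, and the vector of averages $\bar Y$ stays in the unit ball. By Hölder's inequality, the sum of $(\ell h)^2$ over classes changes by at most $16/n$. The sum of $\bar U$ over classes is constant, so $Z$ also changes by at most $16/n$. Hence
$$\mathbb E(Z-\mathbb EZ)^4\le C/n^2,\qquad\mathbb P(Z>3/4)\le e^{-n/2048}.$$

On $\{Z\le3/4\}$ we have $S\ge1/(8n)$ and $|\sqrt S-\sqrt s|\le|Z-\mathbb EZ|+n^{-1/2}$. If moreover $S<s/16$, then $|Z-\mathbb EZ|\ge3\sqrt s/4$, and so
$$s\log(s/S)\le s^2/S\le8ns^2\le Cn(Z-\mathbb EZ)^4 .$$
By (3), $\mathbb E[d(s\|S);Z\le3/4]\le C/n$. By (13) and (15), this event contributes at most $C/n$ to $\mathbb E\,\mathrm{KL}[w\|\tilde X]$.

On $\{Z>3/4\}$, safety gives $\tilde X_k\ge\delta$ for all $k$, so $\mathrm{KL}[w\|\tilde X]\le L$. This event contributes at most $Le^{-n/2048}$, which is at most $C/n$ once $n\ge4096\log L$. ∎
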